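\documentclass{article}
\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{The worst-case sample size for phylodynamic inference from undated trees with hidden birth events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden birth events make time-dependent birth-death models identifiable from dated phylogenetic trees. Sequences, however, record mutations and not dates. We determine how much data is needed when the dates are missing. Consider independent trees of fixed, known age with extant sampling. On every branch we count, without error, the hidden births and the mutations of a strict clock of known rate $m$. Suppose that the parameters are bounded away from zero and infinity and that the rates have $s$ bounded derivatives. The number $n$ of trees needed in the worst case to estimate the rates to accuracy $\eps$ on an interior time interval satisfies
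\[
\log n\asymp\log\frac1\eps+\frac{\eps^{-1/s}}{\sqrt{1+m}},
\]
uniformly in $m\geq0$. For $m<1$ we take the birth rate to be one, which fixes the time scale. The lower bound comes from an explicit pair of death rates. It holds even if all births, deaths and mutations in each clade, extinct lineages included, are listed in their order of occurrence. Hence no time-independent model of mutation at birth can avoid it. By contrast, with the birth rate fixed at one, polynomially many trees suffice to detect that the death rate is not constant.
\end{abstract}

\section{Introduction}
Birth-death processes with time-dependent rates are used to reconstruct the past dynamics of species and cell populations from phylogenetic trees. Louca and Pennell (2020) showed that a dated tree of extant individuals does not determine the birth rate $\lambda$ and the death rate $\mu$. One remedy is to restrict the rates, for example to piecewise polynomials (Legried and Terhorst, 2023). Another is to use more of the information in the sequences.

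Dieselhorst and Stadler (2026) take the second route. A birth is hidden if only one of the two daughters has sampled descendants. They prove that the dated tree and the number of hidden births on each branch identify continuously differentiable rates together with the sampling probability. They also show that two models with bursts of mutations at birth (Douglas et al., 2025; Dieselhorst and Berg, 2026) retain enough information about these numbers, and conclude that sequencing data alone identify the rates.

These theorems take the node dates as given. For samples collected at one point in time, the dates have to be inferred from the mutations as well. A lineage carries finitely many mutations, so its dates are uncertain, and adding further trees does not remove this uncertainty. It is therefore natural to ask whether identifiability can be strengthened to estimation from a reasonable amount of sequence data.

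Limits on estimation are known in related settings. Legried and Terhorst (2023) give lower bounds for testing between birth-death models from dated trees. For the coalescent, Kim et al.\ (2015) and Kim et al.\ (2018) give lower bounds when coalescence times are known exactly. The closest precedent is due to Terhorst and Song (2015), who prove an inverse-logarithmic lower bound on the error of estimated population sizes. Their bound concerns estimators based on the frequency spectrum, uses a bottleneck that deepens as the data grow, and comes without a matching upper bound. Mossel and Roch (2017) determine a trade-off between the number and the length of sequences for a different problem, the detection of a short branch in a species tree.

Here we determine the trade-off between the number of trees and the clock rate $m$ for smooth rate trajectories under extant sampling (Theorem~\ref{th:main}). Take rates with $s$ bounded derivatives, with the birth rate fixed when $m<1$, and ask for accuracy $\eps$ away from the endpoints of the time interval. The logarithm of the worst-case number of trees then has order $\log(1/\eps)+\eps^{-1/s}/\sqrt{1+m}$. For continuously differentiable rates and mutations only at birth, this means $\exp(\Theta(1/\eps))$ trees, whereas polynomially many dated trees would suffice.

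We first construct rate trajectories that are exponentially hard to distinguish even from the complete undated history of the population. We then show that counts on the branches of the reconstructed tree attain the resulting bound, up to a constant factor in the exponent. Finally, we show that detecting variation in the death rate is much easier than estimating it.

\section{Results}
Time $\tau\in[0,T]$ runs backwards from the present. One individual is alive at the known time $T$. Individuals divide at rate $\lambda(\tau)$, die at rate $\mu(\tau)$ and acquire neutral \emph{clock mutations} at a known rate $m\geq0$. Those alive at the present are sampled independently with probability $\rho$. We write $\theta=(\lambda,\mu,\rho)$. A prime always refers to a second model $\theta'$, and a dot denotes a derivative in $\tau$.

\begin{definition}[Undated data]
The \emph{undated tree} is the rooted shape of the reconstructed tree, including its stem, with the number of hidden births and the number of clock mutations on each branch. It is empty if no individual is sampled. Its law is $P_\theta$.

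The \emph{undated history} is the chronological list of all events in the population, each with its type and the individual concerned, followed by the set of individuals sampled at the present. Its law is $Q_\theta$.
\end{definition}

The undated tree is a function of the undated history. Our lower bounds are proved for histories and our upper bounds for trees, so both apply to either kind of data.

Fix an integer $s\geq1$, a number $L\geq4$ and a compact interval $I\subset(0,T)$ of positive length. Let $\mathcal M$ be the set of models with $\rho\in[1/L,1]$ whose rates lie in $C^s[0,T]$, take values in $[1/L,L]$ and have derivatives of orders $1,\dots,s$ bounded by $L$ in absolute value. When $m=0$, reparametrizing time does not change the law of the undated data, so a normalization is necessary. Let $\mathcal M_1\subset\mathcal M$ consist of the models with $\lambda\equiv1$, and put
\[
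\mathcal M(m)=\begin{cases}\mathcal M_1,&0\leq m<1,\\ \mathcal M,&m\geq1,\end{cases}
\qquad
d_I(\theta,\theta')=\sup_{\tau\in I}\bigl(|\lambda(\tau)-\lambda'(\tau)|+|\mu(\tau)-\mu'(\tau)|\bigr).
\]

\begin{definition}[Sample size]
We denote by $n^*(\eps,m)$ the least $n$ for which some estimator $\hat\theta$, based on $n$ independent undated trees, satisfies $d_I(\hat\theta,\theta)\leq\eps$ with probability at least $3/4$ under every $\theta\in\mathcal M(m)$. We also write
\[
\Phi(\eps,m)=\log\frac1\eps+\frac{\eps^{-1/s}}{\sqrt{1+m}}.
\]
\end{definition}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s,L,T,I$ and may change from line to line. They never depend on $m$ or $\eps$. The total variation distance $\tv{P-P'}$ is the supremum of $|P(A)-P'(A)|$ over events $A$. It does not increase when both data sets are processed by the same, possibly randomized, rule. The following standard lemma lets us work with this distance throughout.

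\begin{lemma}\label{lem:standard}
Let $m\geq0$.
\begin{enumerate}
\item[(i)] For $\theta,\theta'\in\mathcal M$, we have $\tv{Q_\theta-Q_{\theta'}}\leq C(\|\lambda-\lambda'\|_\infty+\|\mu-\mu'\|_\infty+|\rho-\rho'|)$.
\item[(ii)] For $0<\delta\leq1$ there is an estimator $\hat\theta\in\mathcal M$, based on at most $C\delta^{-3}$ undated trees, such that $\tv{P_{\hat\theta}-P_\theta}\leq\delta$ with probability at least $3/4$ under every $\theta\in\mathcal M$. The same holds with $\mathcal M_1$ in place of $\mathcal M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Run both populations together, with common clock mutations, until a birth, death or sampling decision occurs in only one of them. The expected size of the common population is at most $\e^{LT}$ at every time. A union bound gives (i).

For (ii) we use the minimum distance estimator of Yatracos (1985); see also Devroye and Lugosi (2001, Chapter~6). Given $N$ candidate laws $P_1,\dots,P_N$ and $n$ independent observations from $P$, it selects a candidate whose distance from $P$ is, with probability at least $3/4$, at most $3\min_i\tv{P_i-P}+C\sqrt{\log(2N)/n}$. Our rates are uniformly bounded and Lipschitz. By (i), either class therefore contains a $\delta/6$-net in total variation with $\log(2N)\leq C/\delta$. Apply the estimator to this net.
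\end{proof}

\subsection{Rate trajectories with nearly identical undated histories}
Define the logit time $x$ and the function $\chi$ by
\[
x=\log\frac{T-\tau}{\tau},\qquad \chi(x)=\frac1{\cosh^2(x/2)}=\frac{4\tau(T-\tau)}{T^2}.
\]
As the population evolves, $x$ increases from $-\infty$ to $\infty$, and $|\mathrm d\tau/\mathrm dx|=T\chi(x)/4$. We show that undated data carry almost no information on the phase of a rapid oscillation that is periodic in $x$. In this subsection we also allow sampling through time at rate $\psi$, with removal. Like all other events, these sampling events enter the history without their dates.

Log-periodic perturbations go back to Stieltjes' example of an indeterminate moment problem, and oscillating population histories were used by Myers et al.\ (2008). Obtaining exponentially small effects from analyticity is familiar from averaging theory (Neishtadt, 1984). The point here is that the entire law of the history is analytic in the phase, even if the oscillation is not smooth.

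\begin{theorem}\label{th:phase}
Let $A>0$, $\omega>0$ and let $\kappa\geq0$ be an integer. For each $r\in\{\lambda,\mu,\psi\}$, let $\alpha_r\in[0,A]$ and let $\varphi_r\colon\mathbb R\to[0,A]$ be measurable with period $2\pi/\omega$. For $\sigma\in\mathbb R$, let $Q_\sigma$ be the law of the undated history with rates
\[
r_\sigma(\tau)=\alpha_r+\chi(x)^\kappa\,\varphi_r(x+\sigma),
\]
clock rate $m\geq0$ and a fixed sampling probability $\rho\in[0,1]$. There is $c>0$, depending only on $A,T,\kappa$, such that for all $\sigma,\sigma'\in\mathbb R$,
\begin{equation}\label{eq:phase}
\tv{Q_\sigma-Q_{\sigma'}}\leq9\exp\left(-\frac{c\,\omega}{\sqrt{1+m}}\right).
\end{equation}
\end{theorem}
\begin{proof}
The undated history does not depend on how time is parametrized. In the time variable $z=x+\sigma$, the rates are
\[
\tilde r(z;\sigma)=\frac T4\left[\alpha_r\,\chi(z-\sigma)+\chi(z-\sigma)^{\kappa+1}\varphi_r(z)\right].
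\]
We treat clock mutations as a fourth type of event, with $\alpha_r=m$ and $\varphi_r=0$. Consider a history $\mathfrak h$ with $K$ events, of types $r_1,\dots,r_K$. Its probability is
\begin{equation}\label{eq:history}
Q_\sigma(\mathfrak h)=\varrho(\mathfrak h)\int_{z_1<\dots<z_K}\prod_{i=1}^K\tilde r_i(z_i;\sigma)\,
\exp\Bigl(-\int_{\mathbb R}N(z)\sum_r\tilde r(z;\sigma)\dd z\Bigr)\dd z_1\cdots\mathrm dz_K.
\end{equation}
Here $N(z)$ is the population size determined by $\mathfrak h$ and the event times, and $\varrho(\mathfrak h)$ is the probability of the sampling decisions at the present.

The phase now appears only inside $\chi$, so we may give it complex values. From
\[
\cosh\tfrac{t+\ii v}2=\cosh\tfrac t2\cos\tfrac v2+\ii\sinh\tfrac t2\sin\tfrac v2
\]
we obtain $|\chi(t+\ii v)|\leq2\chi(t)$ and $|\arg\chi(t+\ii v)|\leq|v|$ for real $t$ and $|v|\leq1$. By dominated convergence, \eqref{eq:history} is holomorphic in $|\Im\sigma|<1$.

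Let $|\Im\sigma|\leq y\leq1/2$. For every integer $l\geq1$, the value $\chi=\chi(z-\sigma)$ satisfies $|\chi^l|-\Re\chi^l\leq|\chi|^ll^2y^2/2$. The function $\zeta\mapsto|\zeta|-\Re\zeta$ is subadditive, and $\int_{\mathbb R}\chi(t)\dd t=4$. Hence, with $C_0$ depending only on $A,T,\kappa$,
\[
\int_{\mathbb R}|\tilde\lambda(z;\sigma)|\dd z\leq C_0,\qquad
\sum_r\int_{\mathbb R}\bigl(|\tilde r(z;\sigma)|-\Re\tilde r(z;\sigma)\bigr)\dd z\leq C_0(1+m)y^2=:\eta.
\]
Let $Q^*$ be the law of the history under the nonnegative rates $|\tilde r(z;\sigma)|$, and let $N^*(\mathfrak h)$ be the largest population size in $\mathfrak h$. Taking absolute values in \eqref{eq:history} gives
\[
|Q_\sigma(\mathfrak h)|\leq Q^*(\mathfrak h)\,\e^{\eta N^*(\mathfrak h)}.
\]
Under $Q^*$, the variable $N^*$ is stochastically dominated by the final size of a pure birth process, which is geometric with mean at most $\e^{C_0}$. Thus, for $y=c/\sqrt{1+m}$ with $c$ small enough,
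\[
\sum_{\mathfrak h}|Q_\sigma(\mathfrak h)|\leq2\qquad\text{whenever }|\Im\sigma|\leq y.
\]

Fix a finite set $\mathcal S$ of histories. The function $\sigma\mapsto Q_\sigma(\mathcal S)$ has period $2\pi/\omega$ on the real line, because the original rates do, and hence on the whole strip. Shifting the contour to $\Im\sigma=\pm y$ bounds its $k$th Fourier coefficient by $2\beta^{|k|}$, where $\beta=\e^{-\omega y}$. For real $\sigma,\sigma'$ it follows that
\[
|Q_\sigma(\mathcal S)-Q_{\sigma'}(\mathcal S)|\leq\min\left(1,\frac{8\beta}{1-\beta}\right)\leq9\beta.
\]
There are countably many histories, so the supremum over $\mathcal S$ is the total variation distance.
\end{proof}

The oscillation need not be small. With $\kappa=0$ and a square wave, the death rate alternates between any two prescribed values. A shift by half a period exchanges all epochs of high and low mortality, yet changes the law of the history by no more than \eqref{eq:phase}.

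\subsubsection*{Implications for sequence alignments and for a single large tree}
Suppose that sequences change at births according to a fixed mechanism that does not refer to calendar time. These changes can be simulated from the undated history. So can a Markov substitution model with a strict clock: take $m$ to be the number of sites times the largest rate of leaving a state, and allow some clock events to have no effect. The bound \eqref{eq:phase} therefore holds for the resulting alignments, whatever the burst mechanism.

The bound also applies to the recent past of one large tree. Let the population start before $T$, with the same dynamics in both models until $T$, and let $N_T$ individuals be alive at that time. Their clades are conditionally independent. Even if the dated history before $T$ is revealed, together with the undated history of each clade, the distance between the two laws is at most $\E(N_T)$ times the right-hand side of \eqref{eq:phase}.

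\subsection{Information in undated trees with extant sampling and hidden birth events}
We return to $\psi=0$ and bound $\tv{P_\theta-P_{\theta'}}$ from below. Let $q(\tau)$ be the probability that an individual alive at $\tau$ has a sampled descendant. It solves
\[
\dot q=\lambda q(1-q)-\mu q,\qquad q(0)=\rho.
\]
Given that it is not empty, the dated reconstructed tree is a pure birth tree with rate $\lambda q$ (Nee et al., 1994). Given that tree, the numbers of hidden births on its branches are independent Poisson variables, with means obtained by integrating $2\lambda(1-q)$ along the branches (Bokma et al., 2012; Dieselhorst and Stadler, 2026, Theorem~A.1). Put
\[
u(\tau)=1-\exp\Bigl(-\int_0^\tau\lambda q\dd t\Bigr),\qquad H(\tau)=\int_0^\tau2\lambda(1-q)\dd t.
\]
On $\mathcal M$ we have $q\geq c$, $c\leq\dot u\leq C$ and $1-u(T)\geq c$.

Order the daughters at each branching by a fair coin, and number the tips $0,1,\dots$ from left to right. \emph{Line $0$} is the path from the origin to tip $0$. For $i\geq1$, \emph{line $i$} is the path to tip $i$ from the most recent common ancestor of tips $i-1$ and $i$. Its \emph{height} $X_i$ is the age of that ancestor. A nonempty tree is a coalescent point process (Lambert and Stadler, 2013). This means that it is generated by independent heights $X_1,X_2,\dots$ with $\mathbb P(X_i\leq\tau)=u(\tau)$ for $\tau\leq T$, stopped before the first height exceeding $T$. Each line is attached at its top to the nearest taller line on its left. The branch counts can be generated by independent Poisson processes on the lines.

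The heights are not observed. However, the ordered shape shows which branches form each line. It also shows whether line $i$ is the tallest of lines $i,\dots,i+j-1$, since this happens exactly when tips $i,\dots,i+j-1$ all descend from the top branch of line $i$. In that case these lines form a tree with $j$ tips and a stem, which we call the \emph{block tree}. Its shape and its branch counts are determined by the ordered undated tree.

We colour each clock mutation red or blue by a fair coin. This gives two independent clocks of rate $m/2$.

\begin{definition}[Block statistic]
A \emph{block statistic of size $j$} is a function $Y$ of $j$ consecutive lines, with values in $[-1,1]$, such that:
\begin{enumerate}
\item[(a)] $Y=0$ unless the first line is the tallest and has height at most $T$;
\item[(b)] on that event, $Y$ depends only on the ordered shape and the red branch counts of the block tree;
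\item[(c)] the conditional mean of $Y$ given the heights is nonnegative.
\end{enumerate}
Applying $Y$ to lines $1,\dots,j$, we define
\[
g(\tau)=\dot u(\tau)\,\E_\theta(Y\mid X_1=\tau),\qquad G(\tau)=\int_0^\tau g(t)\dd t.
\]
\end{definition}

The conditional mean in (c) does not depend on the model, so $g\geq0$ under every model. The next lemma, proved in Appendix~\ref{app:block}, gives a block of $j$ lines that resolves time on the scale $1/(j\sqrt{1+m})$. From now on, $p=s+4$.

\begin{lemma}\label{lem:block}
For each $m\geq0$ there are an integer $j\geq1$ and a number $\xi\geq\max\bigl(1,1/\operatorname{dist}(I,\{0,T\})\bigr)$ with
\[
j\leq C\log(2+m),\qquad cj\sqrt{1+m}\leq\xi\leq\e^{Cj},
\]
such that the following holds. For every $\theta\in\mathcal M$ and $\tau_0\in I$ there are a block statistic of size $j$ and a number $a_0\in[\e^{-Cj},1]$ for which, under $\theta$,
\begin{align*}
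g(\tau)&\leq Ca_0\,(1+\xi|\tau-\tau_0|)^{-(2p-1)}&&\text{for }\tau\in[0,T],\\
g(\tau)&\geq ca_0&&\text{for }|\tau-\tau_0|\leq1/\xi.
\end{align*}
\end{lemma}

To resolve finer scales we use several blocks. Comparing their heights produces powers of $G$ without increasing the size of the statistic.

\begin{lemma}\label{lem:moments}
Let $\theta,\theta'\in\mathcal M$ and $\delta=\tv{P_\theta-P_{\theta'}}$, and use the same block statistic in both models. Let $(F,F')$ be $(1,1)$ or $(H,H')$. If $m\geq1$, allow also $F(\tau)=F'(\tau)=\tau$. Then, for all integers $r,l\geq0$,
\[
\left|q(T)\int_0^TF\,u^lG^rg\dd\tau-q'(T)\int_0^TF'\,(u')^l(G')^rg'\dd\tau\right|\leq C\sqrt\delta.
\]
The constant does not depend on $r$, $l$ or the block statistic.
\end{lemma}
\begin{proof}
Split lines $1,\dots,(r+1)j+l$ into $r+1$ consecutive blocks of size $j$, followed by $l$ single lines. Let $Y_0,\dots,Y_r$ be the statistics of these blocks. Put $Z=Y_0\cdots Y_r$ if all these lines belong to the tree and line $1$ is the tallest of them, and $Z=0$ otherwise. According to the choice of $F$, let $R$ be $1$, the number of hidden births on line $1$, or $2/m$ times the number of blue mutations on line $1$. Put $R=0$ if there is no line $1$. Then $ZR$ is a function of the ordered and coloured undated tree.

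Given the heights and the red mutations, $R$ has mean $F(X_1)$ and second moment at most $C$ whenever line $1$ exists. Now condition on a nonempty tree and on $X_1=\tau\leq T$. The blocks and single lines are independent. By (a), each of the last $r$ blocks contributes a factor $G(\tau)$ to the mean of $Z$, and each single line contributes $u(\tau)$. Therefore
\[
\E_\theta(ZR)=q(T)\int_0^TF\,u^lG^rg\dd\tau,
\]
and likewise under $\theta'$. For any statistic $S$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\E_\theta S-\E_{\theta'}S|\leq\bigl(\E_\theta S^2+\E_{\theta'}S^2\bigr)^{1/2}\sqrt{2\delta}.
\end{equation}
Take $S=ZR$ and use $|Z|\leq1$.
\end{proof}

We now combine these moments using a polynomial kernel of Jackson type, and compare the two models by local polynomial regression.

\begin{theorem}\label{th:stability}
Let $m\geq0$ and $0<\eps\leq1/2$. If $\theta,\theta'\in\mathcal M(m)$ and $d_I(\theta,\theta')>\eps$, then
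\[
\tv{P_\theta-P_{\theta'}}>\exp\bigl(-C\,\Phi(\eps,m)\bigr).
\]
\end{theorem}
\begin{proof}
Put $\delta=\tv{P_\theta-P_{\theta'}}$ and take $j,\xi$ from Lemma~\ref{lem:block}. Let $k\geq1$ be odd and $w=1/(k\xi)\leq1$. We show that, for suitable constants $C_1,C_2$,
\begin{equation}\label{eq:claim}
\delta\leq\e^{-C_1jk}\quad\Longrightarrow\quad d_I(\theta,\theta')\leq C_2w^s.
\end{equation}
Fix $\tau_0\in I$, and use in both models the block statistic that Lemma~\ref{lem:block} provides for $\theta$ and $\tau_0$.

\smallskip
\emph{Step 1: a measure concentrated on the scale $w$.}
Let $\gamma=G(T)\leq1$. Lemma~\ref{lem:block} gives $ca_0/\xi\leq\gamma\leq Ca_0/\xi$. Since $G$ is nondecreasing, the function $z(\tau)=(G(\tau)-G(\tau_0))/\gamma$ takes values in $[-1,1]$ and satisfies
\begin{equation}\label{eq:z}
c\min(1,\xi|\tau-\tau_0|)\leq|z(\tau)|\leq C\xi|\tau-\tau_0|.
\end{equation}
Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and set
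\[
J(z)=\left(\frac{\mathsf T_k(z)}{kz}\right)^{2p},\qquad
\Pi(v)=\frac1{a_0w}\,J\left(\frac{v-G(\tau_0)}\gamma\right).
\]
As $k$ is odd, these are polynomials, and they are nonnegative on $\mathbb R$. On $[-1,1]$ we have $|\mathsf T_k(z)|=|\sin(k\arcsin z)|$. Hence $J(z)\leq C(1+k|z|)^{-2p}$ there, and $J(z)\geq(2/\pi)^{2p}$ for $|z|\leq1/k$.

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial. The Chebyshev recurrence gives $\|\mathsf T_k\|\leq3^k$. The bounds on $a_0$ and $\xi$ then yield
\begin{equation}\label{eq:coeff}
1/w\leq\e^{Cjk},\qquad\|\Pi\|\leq(a_0w)^{-1}(6/\gamma)^{2pk}\leq\e^{Cjk}.
\end{equation}
Using this one polynomial, define two nonnegative measures on $[0,T]$,
\[
\mathrm d\nu=q(T)\,\Pi(G)\,g\dd\tau,\qquad\mathrm d\nu'=q'(T)\,\Pi(G')\,g'\dd\tau.
\]
For $t\geq0$ we have $(1+k\min(1,t))(1+t)\geq1+kt$. By \eqref{eq:z} and Lemma~\ref{lem:block}, the density of $\nu$ is therefore at most $Cw^{-1}(1+|\tau-\tau_0|/w)^{-(2p-1)}$. It is at least $c/w$ for $|\tau-\tau_0|\leq cw$.

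Put $u_0=u(\tau_0)$, $y(\tau)=(u(\tau)-u_0)/w$ and $y'(\tau)=(u'(\tau)-u_0)/w$. Recall that $c\leq\dot u\leq C$ and $2p-1=2s+7$. We obtain
\begin{equation}\label{eq:design}
\int(1+y^{2s+4})\dd\nu\leq C,\qquad\int\Gamma(y)^2\dd\nu\geq c\|\Gamma\|^2
\end{equation}
for every real polynomial $\Gamma$ of degree at most $s+1$. The second inequality holds because the image of $\nu$ under $y$ has density at least $c$ on a fixed interval around zero.

\smallskip
\emph{Step 2: the local moments agree.}
Expand $\Pi$ and the powers of $y$ and $y'$. For $0\leq l\leq2s+4$ and each pair $(F,F')$ of Lemma~\ref{lem:moments},
\begin{equation}\label{eq:match}
\left|\int Fy^l\dd\nu-\int F'(y')^l\dd\nu'\right|\leq C(2/w)^{2s+4}\|\Pi\|\sqrt\delta\leq w^{s+2}.
\end{equation}
The last inequality follows from \eqref{eq:coeff} if $C_1$ is large enough. Taking $F=1$ shows that $\int(1+(y')^{2s+4})\dd\nu'\leq C$ as well.

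The probabilities of at least one tip and of at least two tips are $q(T)$ and $q(T)u(T)$. Hence $|u(T)-u'(T)|\leq C\delta$. Since $u(T)-u_0\geq c$, for large $C_1$ there is a time $\tau_0'\in(0,T)$ with $u'(\tau_0')=u_0$.

\smallskip
\emph{Step 3: the local derivatives agree.}
Regard $\tau$, $q$ and $H$ as functions of $u$. Their derivatives are
\begin{equation}\label{eq:inu}
\tau_u=\frac1{\lambda q(1-u)},\qquad q_u=\frac{1-q-\mu/\lambda}{1-u},\qquad H_u=\frac{2(1-q)}{q(1-u)}.
\end{equation}
Thus $\tau$ and $q$ have $s+1$ continuous derivatives in $u$, and $H$ has $s+2$, all bounded uniformly on $\mathcal M$.

Take $F=H$ and $d=s+2$, or, if $m\geq1$, take $F(\tau)=\tau$ and $d=s+1$. Let $S$ and $S'$ be the Taylor polynomials of degree $d-1$ of $F\circ u^{-1}$ and $F'\circ(u')^{-1}$ at $u_0$, written in the variable $(u-u_0)/w$. Their coefficients are bounded by $C$, and on $[0,T]$
\[
|F-S(y)|\leq Cw^d|y|^d,\qquad|F'-S'(y')|\leq Cw^d|y'|^d.
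\]
Let $\Gamma=S-S'$. In the list
\[
\int\Gamma(y)S(y)\dd\nu,\quad\int\Gamma(y)F\dd\nu,\quad\int\Gamma(y')F'\dd\nu',\quad\int\Gamma(y')S'(y')\dd\nu',\quad\int\Gamma(y)S'(y)\dd\nu,
\]
consecutive terms differ by at most $C\|\Gamma\|w^d$. For the first and third differences, use the Taylor bounds and the moment bounds on $\nu$ and $\nu'$. For the second and fourth, use \eqref{eq:match}. The first term minus the last is $\int\Gamma(y)^2\dd\nu$, so \eqref{eq:design} gives $\|\Gamma\|\leq Cw^d$. Consequently, for $0\leq i<d$, the $i$th derivatives in $u$ at $u_0$ differ between the two models by at most $Cw^{d-i}$.

\smallskip
\emph{Step 4: the rates agree.}
By Step 3, the values of $H$, $H_u$ and $H_{uu}$ at $u_0$ differ by at most $Cw^s$. From \eqref{eq:inu},
\[
q=\frac2{2+(1-u)H_u},\qquad\frac\mu\lambda=1-q-(1-u)q_u.
\]
Hence the values of $q$ and $\mu/\lambda$ at $u_0$ also differ by at most $Cw^s$. If $m\geq1$, Step 3 gives the same bound for $\tau$ and $\tau_u$, and so for $\lambda$ by \eqref{eq:inu}. If $m<1$, both birth rates equal one, and the bound for $\tau$ follows from the identity $\tau=H/2-\log(1-u)$. In both cases
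\[
|\tau_0-\tau_0'|+|\lambda(\tau_0)-\lambda'(\tau_0')|+|\mu(\tau_0)-\mu'(\tau_0')|\leq Cw^s.
\]
The rates $\lambda'$ and $\mu'$ are $L$-Lipschitz and $\tau_0\in I$ was arbitrary. This proves \eqref{eq:claim}.

\smallskip
\emph{Step 5: choice of $k$.}
We may assume $m\leq\eps^{-2/s}$. Otherwise, delete clock mutations independently so that their rate becomes $\eps^{-2/s}\geq1$. This does not increase $\delta$, and $\Phi(\eps,\eps^{-2/s})\leq C\Phi(\eps,m)$. Now $j\leq C\log(1/\eps)$. Let $k$ be the least positive odd integer with $C_2(k\xi)^{-s}\leq\eps$. Then
\[
jk\leq2j+C\eps^{-1/s}j/\xi\leq C\Phi(\eps,m).
\]
Since $d_I(\theta,\theta')>\eps$, the implication \eqref{eq:claim} gives $\delta>\e^{-C_1jk}$, as required.
\end{proof}

\subsection{The number of undated trees needed to estimate the rates}
The bounds of the two preceding subsections match.

\begin{theorem}\label{th:main}
There are $c,C,\eps_0>0$, depending only on $s,L,T,I$, such that for all $0<\eps\leq\eps_0$ and all $m\geq0$,
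\[
c\left(\log\frac1\eps+\frac{\eps^{-1/s}}{\sqrt{1+m}}\right)\leq\log n^*(\eps,m)\leq C\left(\log\frac1\eps+\frac{\eps^{-1/s}}{\sqrt{1+m}}\right).
\]
The lower bound remains valid if complete undated histories are observed and both $\lambda\equiv1$ and $\rho$ are known.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:standard}(ii) to $\mathcal M(m)$, with $\delta$ equal to the right-hand side in Theorem~\ref{th:stability}. On the event $\tv{P_{\hat\theta}-P_\theta}\leq\delta$, that theorem gives $d_I(\hat\theta,\theta)\leq\eps$.

For the lower bound, suppose that $n$ histories suffice. If $\theta,\theta'\in\mathcal M_1$ have the same $\rho$ and $d_I(\theta,\theta')>2\eps$, the estimator gives a test between them with both error probabilities at most $1/4$. Therefore
\begin{equation}\label{eq:twopoint}
n\tv{Q_\theta-Q_{\theta'}}\geq1/2.
\end{equation}
For the constant death rates $1/2$ and $1/2+3\eps$, Lemma~\ref{lem:standard}(i) yields $n\geq c/\eps$.

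Next, for $\omega\geq1$ and a constant $0<c_0\leq1$, consider
\begin{equation}\label{eq:example}
\mu_\pm(\tau)=\frac12+\frac{c_0}{\omega^s}\left(\frac{4\tau(T-\tau)}{T^2}\right)^{s+1}\left[1\pm\cos\left(\omega\log\frac{T-\tau}\tau\right)\right].
\end{equation}
For $0\leq i\leq s$, the $i$th derivative in $\tau$ of $\chi^{s+1}$ is bounded by $C\chi^{s+1-i}$, and that of $\cos(\omega x)$ by $C\omega^i\chi^{-i}$. Thus $\mu_\pm-1/2$ and its first $s$ derivatives are bounded by $Cc_0\chi$, and they tend to zero at both endpoints. For small $c_0$, both models belong to $\mathcal M_1$.

When $\omega$ is large, the cosine completes a full period on $I$, so the distance $d_I$ between the two models is at least $c\omega^{-s}$. For small $\eps_0$ we can therefore make this distance exceed $2\eps$ by taking $\omega$ to be a suitable constant multiple of $\eps^{-1/s}$. The two models are the phases $\sigma=0$ and $\sigma=\pi/\omega$ in Theorem~\ref{th:phase}, with $A=2$ and $\kappa=s+1$. By \eqref{eq:twopoint},
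\[
n\geq\frac1{18}\exp\left(\frac{c\,\eps^{-1/s}}{\sqrt{1+m}}\right).
\]
Multiply the two lower bounds on $n$, take logarithms, and decrease $\eps_0$ to absorb the additive constant.
\end{proof}

For any fixed $m$, the best accuracy that $n$ undated trees can guarantee is thus of order $(\log n)^{-s}$. If $m$ may grow as $\eps\to0$, a number of trees polynomial in $1/\eps$ suffices if and only if $m$ is at least of order
\[
\frac{\eps^{-2/s}}{\log^2(1/\eps)}.
\]
Polynomially many dated trees with hidden birth counts always suffice, because a clock of any rate can be simulated on a dated tree.

\subsubsection*{Bursts in place of hidden birth counts}
Suppose that on a branch $e$ that starts at a birth and has $B_e$ hidden births, we observe only the sum $D_e$ of $B_e+1$ independent bursts, recorded separately from the clock mutations. Assume that the burst distribution is known, with mean $\bar D>0$ and finite variance. This covers the Poisson and gamma models studied by Dieselhorst and Stadler (2026), with known parameters.

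Theorem~\ref{th:main} holds for these data too, with constants that also depend on the burst distribution. The lower bound applies because the data can be simulated from the history. In the upper bound, hidden birth counts were used only for the variable $R$ in Lemma~\ref{lem:moments}. Replace it by $\sum_e(D_e/\bar D-1)$, summed over the branches of line $1$. Its conditional mean is again $H(X_1)$. Its conditional second moment is at most a constant times the number of tips, whose expectation is bounded. The rest of the proof is unchanged.

\subsection{Detecting variation in the death rate}
Both death rates in \eqref{eq:example} oscillate. Neither can be replaced by a constant, because the two clades below a branching share their unknown age and so give two independent measurements of any departure from constant rates.

\begin{theorem}\label{th:detect}
Let $m\geq0$ and $0<\eps\leq1$. If $\theta,\theta'\in\mathcal M_1$, the rate $\mu'$ is constant and $\|\mu-\mu'\|_\infty\geq\eps$, then
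\[
\tv{P_\theta-P_{\theta'}}\geq c\,\eps^{14}.
\]
Consequently, within $\mathcal M_1$, a number of undated trees polynomial in $1/\eps$ suffices to decide, with error probability at most $1/4$, whether $\mu$ is constant or at uniform distance at least $\eps$ from every constant.
\end{theorem}
\begin{proof}
Let $W=1/(1-u)$. Since $\lambda\equiv1$, we have $\dot W=qW\geq c$ and $\ddot W=(1-\mu)\dot W$. With $r=1-\mu'$, the second model has $W'(\tau)=1+\rho'(\e^{r\tau}-1)/r$. Here and below, quotients at $r=0$ are read as limits. The difference $\Delta=W-W'$ satisfies
\[
\ddot\Delta-r\dot\Delta=(\mu'-\mu)\dot W.
\]
As $\mu$ is Lipschitz, the right-hand side has constant sign and modulus at least $c\eps$ on an interval of length $c\eps$. Rescale a fixed smooth nonnegative bump to a function $\phi$ of height one supported in this interval. Integration by parts gives
\[
c\eps^2\leq\left|\int_0^T\Delta\,(\ddot\phi+r\dot\phi)\dd\tau\right|\leq C\eps^{-3/2}\left(\int_0^T\Delta^2\dd\tau\right)^{1/2}.
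\]
Hence $\int_0^T\Delta^2\dd\tau\geq c\eps^7$.

Condition on the oldest branching of the tree having age $\tau$. In each of its two clades, follow the leftmost path to a tip. Let $V$ be the number of further branchings on this path and $B$ the number of hidden births. These are independent Poisson variables with means $\int_0^\tau q\dd t$ and $2\int_0^\tau(1-q)\dd t$. The statistic
\[
Z=2^V-1-\rho'\,\frac{(1+r)^V(1+r/2)^B-1}{r}
\]
therefore has conditional mean $\Delta(\tau)$ under $\theta$ and zero under $\theta'$. Since $|Z|\leq C^{1+V+B}$, its conditional second moment is bounded under both models.

The two clades give conditionally independent copies $Z_1,Z_2$. Set $Z_1Z_2=0$ if the tree has fewer than two tips. The age of the oldest branching has the defective density $q(T)q(\tau)\exp(-\int_\tau^Tq\dd t)\geq c$ on $[0,T]$. Thus $\E_\theta(Z_1Z_2)\geq c\eps^7$, while $\E_{\theta'}(Z_1Z_2)=0$. Inequality \eqref{eq:cs} gives the stated bound.

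For the test, apply Lemma~\ref{lem:standard}(ii) with $\delta$ equal to one third of this bound. Accept constancy if $P_{\hat\theta}$ is within $\delta$ of the law of some constant-rate model in $\mathcal M_1$.
\end{proof}

\section{Discussion}
Theorem~\ref{th:main} shows how far the identifiability results of Dieselhorst and Stadler (2026) extend to inference from contemporaneous sequences. Within our model classes, the rates remain identifiable without node dates, provided that a known clock or a known birth rate sets the time scale. At a fixed clock rate, however, the worst-case error falls only as a power of $\log n$. Better information on hidden births cannot change this, since the lower bound already grants every birth and death and their order within each clade.

What helps is information on time. Hidden births separate the birth rate from the death rate, while the clock limits how finely either can be resolved. As long as the second term of $\Phi$ dominates, the finest time scale that can be resolved in the worst case is of order $1/(\sqrt{1+m}\,\log n)$. Dating each node separately, with an error of order $m^{-1/2}$, would by analogy with Gaussian deconvolution (Fan, 1991) suggest the coarser scale $1/\sqrt{m\log n}$. Our statistics gain the extra factor by using rare clades with many tips, whose lineages all measure the same node age.

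Theorem~\ref{th:detect} adds a caution for data analysis. At a fixed clock rate, each model in \eqref{eq:example} can be told apart from constant rates with polynomially many trees, but from the other model only with exponentially many. Strong evidence that mortality has fluctuated can therefore coexist with almost no evidence on when it was high.

The results have several limits. They are worst-case statements over a smoothness class, and parametric families may be much easier. We have determined $\log n^*$ only up to constant factors, and our estimator is not designed to be computationally efficient. The upper bound assumes a known tree shape and separate counts for the clock and for births, and it excludes the endpoints of the time interval. The lower bound does not cover data with known sampling dates in the past or with fossil calibrations. It would be useful to know how many such dated observations are needed to remove the exponential cost.

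\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bokma, F., V. van den Brink and T. Stadler (2012). Unexpectedly many extinct hominins. \emph{Evolution} 66.

Devroye, L. and G. Lugosi (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Dieselhorst, T. and J. Berg (2026). Phylodynamics of somatic evolution: a likelihood-based approach for cellular reproduction.

Dieselhorst, T. and T. Stadler (2026). Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926.

Douglas, J. et al.\ (2025). Evolution is coupled with branching across many granularities of life. \emph{Proceedings of the Royal Society B} 292.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19.

Kim, J., E. Mossel, M. Z. R\'acz and N. Ross (2015). Can one hear the shape of a population history? \emph{Theoretical Population Biology} 100.

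Kim, Y., F. Koehler, A. Moitra, E. Mossel and G. Ramnarayan (2018). How many subpopulations is too many? Exponential lower bounds for inferring population histories. arXiv:1811.03177.

Lambert, A. and T. Stadler (2013). Birth--death models and coalescent point processes: the shape and probability of reconstructed phylogenies. \emph{Theoretical Population Biology} 90.

Legried, B. and J. Terhorst (2023). Identifiability and inference of phylogenetic birth--death models. \emph{Journal of Theoretical Biology} 568.

Louca, S. and M. W. Pennell (2020). Extant timetrees are consistent with a myriad of diversification histories. \emph{Nature} 580.

Mossel, E. and S. Roch (2017). Distance-based species tree estimation under the coalescent: information-theoretic trade-off between number of loci and sequence length. \emph{Annals of Applied Probability} 27.

Myers, S., C. Fefferman and N. Patterson (2008). Can one learn history from the allelic spectrum? \emph{Theoretical Population Biology} 73.

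Nee, S., R. M. May and P. H. Harvey (1994). The reconstructed evolutionary process. \emph{Philosophical Transactions of the Royal Society B} 344.

Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. \emph{Journal of Applied Mathematics and Mechanics} 48.

Terhorst, J. and Y. S. Song (2015). Fundamental limits on the accuracy of demographic inference based on the sample frequency spectrum. \emph{Proceedings of the National Academy of Sciences} 112.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13.

\endgroup

\appendix

\section{Construction of the block statistic}\label{app:block}
The construction uses a band-limited kernel, as in classical deconvolution (Fan, 1991). Its frequency is shared among the branches of a balanced clade, so that the statistic stays bounded.

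\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $m_0$ be a large constant, fixed below. For $m\leq m_0$, take $j=1$, let $Y$ indicate that the line has height at most $T$, put $a_0=1$, and let $\xi$ be a large constant. Then $g=\dot u$, and all the claims follow from $c\leq\dot u\leq C$.

Now let $m>m_0$ and write $\bar m=m/2$ for the rate of the red clock. Let $j\geq2$ be a power of two with $j^2\leq\bar m$, to be chosen below, and put
\[
\xi=\frac{j\sqrt{\bar m}}{2p}.
\]
Let $\mathcal E$ be the event that line $1$ is the tallest of lines $1,\dots,j$, that $X_1\leq T$, and that the block tree is the perfectly balanced binary tree. For a branch $e$ of this tree, including the stem, let $\ell_e$ be its length, $j_e$ the number of tips of the block below it, and $M_e$ its number of red mutations. Each of the $j$ paths from the top of the stem to a tip has length $X_1$, so
\begin{equation}\label{eq:flow}
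\sum_ej_e\ell_e=jX_1.
\end{equation}

For real $v$ with $|v|\leq j\sqrt{\bar m}$, define
\[
Y_v=\mathbf 1_{\mathcal E}\prod_e\left(1+\frac{-j_e^2+\ii vj_e/j}{\bar m}\right)^{M_e}.
\]
With $t=j_e^2/\bar m\in[0,1]$, the squared modulus of each base is at most $(1-t)^2+t\leq1$. Hence $|Y_v|\leq1$. A Poisson variable $M$ with mean $\bar m\ell$ satisfies $\E(1+\zeta/\bar m)^M=\e^{\zeta\ell}$. Together with \eqref{eq:flow}, this gives
\[
\E(Y_v\mid X_1,\dots,X_j)=\mathbf 1_{\mathcal E}\,\e^{\ii vX_1}\exp\Bigl(-\sum_ej_e^2\ell_e\Bigr).
\]
Let $\Lambda$ be the law of a sum of $2p$ independent uniform variables on $[-\xi,\xi]$. It is supported in $|v|\leq j\sqrt{\bar m}$. Put
\[
Y=\Re\int\e^{-\ii v\tau_0}\,Y_v\,\Lambda(\mathrm dv).
\]
The characteristic function of $\Lambda$ is $(\sin(\xi t)/(\xi t))^{2p}\geq0$. Thus $Y$ is a block statistic, and
\begin{equation}\label{eq:g}
g(\tau)=\dot u(\tau)\,a(\tau)\left(\frac{\sin(\xi(\tau-\tau_0))}{\xi(\tau-\tau_0)}\right)^{2p},\qquad
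a(\tau)=\E_\theta\Bigl(\mathbf 1_{\mathcal E}\,\e^{-\sum_ej_e^2\ell_e}\Bigm|X_1=\tau\Bigr)\in[0,1].
\end{equation}
It remains to show that $a$ is not too small at $\tau_0$ and varies slowly on the scale $1/\xi$.

Put $a_0=a(\tau_0)$. In the ordered balanced tree, each branching is the top of a specified line among $2,\dots,j$. For $1\leq l\leq\log_2j$, there are $j/2^l$ branchings with $2^l$ tips below them. Require the heights of the corresponding lines to lie in
\[
\bigl[\tau_0(1-2\cdot4^{-l}),\ \tau_0(1-4^{-l})\bigr].
\]
These intervals lie in $(0,\tau_0)$, are disjoint and increase with $l$. Given $X_1=\tau_0$, the requirement therefore implies $\mathcal E$. It also implies $j_e^2\ell_e\leq2T$ for each of the $2j-1$ branches. Since the heights are independent, $\dot u\geq c$ and $\tau_0\geq\min I$, we get
\[
a_0\geq\e^{-4Tj}\prod_{l=1}^{\log_2j}\bigl(c\,4^{-l}\bigr)^{j/2^l}\geq\e^{-C_3j}.
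\]
The constant $C_3$ does not depend on $j$, because $\sum_ll2^{-l}$ converges.

Only the stem, for which $j_e=j$, has a length that depends on $X_1$. Conditioning on the age $t$ of the oldest branching in the block gives
\[
a(\tau)=\int_0^\tau\e^{-j^2(\tau-t)}\,\dot u(t)\,\tilde a(t)\dd t
\]
for a function $\tilde a$ with values in $[0,1]$ that does not depend on $\tau$. Hence $a$ is Lipschitz with constant at most $j^2+C$.

Now let $j$ be the largest power of two not exceeding $(\log m)/(4C_3)$. Then $a_0\geq m^{-1/4}$. Moreover $j\geq(\log m)/(8C_3)$, so $\xi\leq\e^{Cj}$. Choose $m_0$ so large that for all $m>m_0$ we have $j\geq2$, $j^2\leq\bar m$, $\xi\geq\max(1,1/\operatorname{dist}(I,\{0,T\}))$ and $j^2+C\leq m^{-1/4}\xi/2$. The last condition gives
\[
|a(\tau)-a_0|\leq\tfrac12a_0\,\xi|\tau-\tau_0|\qquad\text{for all }\tau\in[0,T].
\]
Inserting this into \eqref{eq:g} yields both bounds on $g$.
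\end{proof}

\end{document}
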